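# How Steady Must the Optimum Be? Tight Regret Bounds for Multi-Objective *min-max* Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In *min-max* online convex optimization (OCO), an algorithm faces $K$ sequences of convex losses, pays the largest of its $K$ totals, and is compared with the best static action. Vaze and Mishra showed that the regret is linear in the horizon $T$ for adversarial input. They also showed that *Hedge* combined with online gradient descent (OGD) has expected regret $O(\sqrt{T\log K})$ for i.i.d. input. We determine how far the stochastic assumption can be weakened.

Suppose only that, on every window of $s$ slots, the losses of the best static action deviate from their long-run rate by at most $w(s)$ in total. For every concave $w$ and every $K$, we find the dimension-free minimax regret up to absolute constants. It is $\sqrt T$ plus an integral of $w(s)s^{-3/2}$ over an explicit range of time scales, suitably normalized.

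The lower bound makes an algorithm pay on all these scales at once. For two objectives and the central-limit profile $w(s)=\sqrt s$, the regret is $\Theta(\sqrt T\log T)$, so fluctuations of i.i.d. size do not suffice for the i.i.d. rate. On the same inputs, *Hedge*+OGD has regret $\Omega(T^{2/3})$ for every nonincreasing step-size schedule. Our matching algorithm also improves the known $T^{2/3}$ bound for Markov input to $O(\sqrt T\log T)$, and it covers pairwise independent input.

## 1 Introduction

In *min-max* OCO [1], an online algorithm $\mathcal A$ chooses $x_t\in\mathcal X$ in slot $t$. It then incurs the loss vector $\lambda_t(x_t)$, where $\lambda_t=(f_t^1,\dots,f_t^K)$ consists of $K\ge2$ convex functions. The costs of $\mathcal A$ and of the benchmark are
$$C_{\mathcal A}=\max_k\sum_{t=1}^Tf_t^k(x_t),\qquad C_{\mathsf{OPT}}=\min_{x\in\mathcal X}\max_k\sum_{t=1}^Tf_t^k(x).$$
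Their difference is the *min-max* static regret. The objectives might be the errors of a classifier on $K$ groups, or the delays of $K$ users who share a resource.

Vaze and Mishra [1] prove that this regret is $\Omega(T)$ for adversarial input, and give sublinear bounds for i.i.d., martingale difference and Markov input. Their analysis of *Hedge*+OGD for i.i.d. input uses randomness in only one lemma. That lemma looks only at the losses of a single optimal action. This suggests measuring the difficulty of an input by how evenly an optimal action accumulates loss.

A **profile** is a concave nondecreasing function $w:[0,\infty)\to[0,\infty)$ with $w(0)=0$. We call an input **$w$-steady** if some minimizer $x^\star$ in the definition of $C_{\mathsf{OPT}}$ satisfies
$$\Big\|\sum_{t\in I}\big(\lambda_t(x^\star)-\bar\lambda\big)\Big\|_\infty\le w(|I|)\quad\text{for every interval }I\subseteq[T],\qquad \bar\lambda=\frac1T\sum_{t=1}^T\lambda_t(x^\star).\tag{1}$$
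No such condition is placed on any other action. We study
$$R(T,K,w)=\inf_{\mathcal A}\ \sup\ \big\{\mathbb E\{C_{\mathcal A}\}-C_{\mathsf{OPT}}\big\}.$$
The supremum is over action sets of any dimension and over $w$-steady inputs, normalized as in Section 3. The algorithm may be randomized, and it knows $\mathcal X,T,K$ and $w$.

**Remark 1.** Every input is steady for $w(s)=s$. At the other extreme, $w\equiv0$ makes $C_{\mathsf{OPT}}$ equal to the easy benchmark $\min_x\sum_t\max_kf_t^k(x)$ of [1, Remark 1]. For fixed $K$, the fluctuations of an i.i.d. input at a fixed action are $O(\sqrt s)$ in root mean square.

## 2 Related Work

Linear lower bounds against long-run benchmarks go back to Mannor, Tsitsiklis and Yu [4]. The one in [1] adapts a construction from [2]. Several papers avoid such bounds by restricting the fluctuations of the benchmark, and we take this modelling idea from them.

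### 2.1 Non-additive costs and $\alpha$-fairness

Jenatton et al. [3] consider a convex penalty on cumulative residuals, with one slot of lookahead and a dynamic benchmark. For Lipschitz penalties their cumulative regret is $O((1+W)\sqrt T)$, where $W$ is the largest deviation of the benchmark's cumulative residual from a straight line. At $W=\sqrt T$ this bound is linear.

Si Salem, Iosifidis and Neglia [2] study $\alpha$-fairness against a static benchmark. They sum deviations of the form (1) over a single partition of time, and obtain conditions for vanishing regret. As [1] points out, their bound becomes vacuous in the *min-max* limit.

### 2.2 Budget pacing

Liakopoulos et al. [5] study constrained OCO against static actions that are feasible on every window of a given length. Braverman et al. [6, 7] compete with strategies that approximately pace a budget. The bound of [6] contains the square root of an earth mover's distance, which gives $\sqrt{WT}$ for deviations of size $W$.

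The lower bound of [6] lets the reward-to-cost ratio follow a random walk, and we use a random-walk exchange rate as well. However, their benchmark changes its action in each window. Ours is one static action, which must profit on many time scales simultaneously.

### 2.3 Dependent stochastic input

For Markov input with mixing time $\tau_{\rm mix}$, [1] obtains expected regret $O(T^{2/3}\tau_{\rm mix}^{1/3})$. For a single objective, the scaling $\sqrt{\tau_{\rm mix}T}$ is familiar from ergodic mirror descent [8], which relies on mixing. Our extension needs only second moments.

### 2.4 Our Contributions

1. **The minimax regret.** Define the time scales $h_*$ and $H_*$, and the quantity $\Gamma$, by
$$w(h_*)\sqrt T=h_*^{3/2},\qquad H_*=\max\Big\{h_*,\frac T{\log_2K}\Big\},\qquad \Gamma=\frac T{\sqrt{H_*}}\int_{h_*}^{2H_*}\frac{w(s)}{s^{3/2}}\,ds.$$
Theorems 3 and 4 show, with absolute constants, that
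$$\boxed{R(T,K,w)=\Theta\big(\sqrt T+\Gamma\big).}$$
If $\log_2K\ge T/h_*$, this is $\Theta(\sqrt{Th_*})$, independently of $K$. In particular, $w(s)=s$ gives $\Theta(T)$. For smaller $K$, some examples follow; constants may depend on $a$.

| Profile $w(s)$ | Order of $R(T,K,w)$ |
|---|---|
| $\min\{s,W\}$, $1\le W\le T$ | $\sqrt T+W^{2/3}T^{1/3}\sqrt{\log K}$ |
| $s^a$, $0<a<1/2$ | $\sqrt T+T^{1/(3-2a)}\sqrt{\log K}$ |
| $\sqrt s$ | $\sqrt{T\log K}\,\log(2\sqrt T/\log_2K)$ |
| $s^a$, $1/2<a<1$ | $T^a(\log K)^{1-a}$ |

2. ***Hedge*+OGD is polynomially suboptimal.** For $K=2$ and $w(s)=\sqrt s$, its regret is $\Omega(T^{2/3})$ even in one dimension (Theorem 2).

3. **Algorithm.** We keep OGD and the three-term regret decomposition of [1], and replace *Hedge*. The new weights satisfy a regret bound with a negative term, which cancels their correlation with the losses of $x^\star$.

4. **Dependent input.** For two objectives, we obtain expected regret $O(\sqrt T\log T)$ for pairwise independent input and $O(\sqrt{\tau_{\rm mix}T}\log T)$ for Markov input. Both are optimal up to the logarithm (Section 7).

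## 3 Assumptions

**Assumption 1 (Convexity and Lipschitzness).** The set $\mathcal X\subset\mathbb R^d$ is closed and convex, with Euclidean diameter at most $1$. Each $f_t^k$ is convex and $1$-Lipschitz, and $|f_t^k|\le1/2$ on $\mathcal X$.

**Assumption 2 (Information structure).** After playing $x_t$, the algorithm sees $\ell_t=\lambda_t(x_t)$ and a $K\times d$ matrix $J_t$. The $k$-th row of $J_t$ is a subgradient of $f_t^k$ at $x_t$, of norm at most $1$. The lower bounds hold even if the whole functions are revealed.

**Assumption 3 (Profile).** $T^{-1/2}\le w(1)\le1$.

Since $w(s)/s$ is nonincreasing, Assumption 3 ensures that $h_*$ is unique and lies in $[1,T]$. If instead $w(1)<T^{-1/2}$, the regret is $\Theta(\sqrt T)$, by Step 0 of Appendix B and by Theorem 4 for the profile $s/\sqrt T$.

We use a discrete form of $\Gamma$. Put $b(s)=w(s)\sqrt{T/s}$. Then $b(h_*)=h_*$, and $b(s')\le b(s)\max\{s/s',s'/s\}^{1/2}$ for all $s,s'>0$. Hence, if $h\le H$ are powers of two within constant factors of $h_*$ and $H_*$ respectively, then
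$$\Gamma=\Theta\Big(\sqrt{T/H}\sum_{s\in\{h,2h,4h,\dots,H\}}b(s)\Big),\qquad b(h)=\Theta(h).\tag{2}$$
A *dyadic interval* is a set $\{(j-1)s+1,\dots,js\}$, where $s$ is a power of two and $j\ge1$. We write $\Delta_K$ for the probability simplex.

## 4 Warmup

Our hard inputs end in a way that makes a chosen point optimal.

**Lemma 1.** Let $T_0\le T/2$. Suppose that the losses in slots $1,\dots,T_0$ satisfy Assumption 1 and are $\frac12$-Lipschitz. Suppose also that some $z\in\mathcal X$ has
$$\sum_{t\le T_0}\lambda_t(z)=0,\qquad\Big\|\sum_{t\in I}\lambda_t(z)\Big\|_\infty\le w(|I|)\quad\text{for all intervals } I\subseteq[T_0].$$
Set $f_t^k(x)=\frac12\|x-z\|$ for all $k$ and all $t>T_0$. Then the input is $w$-steady, $C_{\mathsf{OPT}}=0$, and $C_{\mathcal A}\ge\max_k\sum_{t\le T_0}f_t^k(x_t)$.

*Proof.* For every $x$ and $k$, we have $\sum_tf_t^k(x)\ge\frac12(T-2T_0)\|x-z\|\ge0$, and the sum is zero at $z$. The added losses are nonnegative and vanish at $z$. ∎

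Label two objectives by $k=\pm1$, and consider losses of the form
$$f^k(x)=(k-p)\,v(x),\qquad v\text{ affine},\quad p\in[-1,1].\tag{3}$$
These let the action move loss from one objective to the other, at an exchange rate set by $p$. Under the weights $(\frac{1+p}2,\frac{1-p}2)$, the weighted loss is identically zero. So if $p$ matches the current weights of *Hedge*, OGD sees no gradient and stays where it is. The adversary can then lead it through a cycle of exchanges with a net loss on both objectives.

**Theorem 2.** Let $K=2$, $\mathcal X=[-\frac12,\frac12]$ and $w(s)=\sqrt s$. Run *Hedge*+OGD [1, Algorithm 1] with any initial action, any OGD step sizes, and any nonincreasing *Hedge* step sizes $\eta_t$ fixed in advance. For large $T$, there is a $w$-steady input on which its regret is $\Omega(T^{2/3})$. If $\eta_t=\Theta(t^{-1/2})$, the regret is $\Omega(T^{3/4})$.

The proof is in Appendix A.

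## 5 Lower bound on *min-max* static regret for all online algorithms

**Theorem 3.** Under Assumptions 1–3, $R(T,K,w)=\Omega(\sqrt T+\Gamma)$. The bound $\Omega(\Gamma)$ holds on a Euclidean ball of dimension $O(T/h_*)$, even if the algorithm sees $\lambda_t$ before choosing $x_t$.

The proof is in Appendix B. It rests on three ideas.

First, let $p$ in (3) follow a martingale, and evaluate the algorithm on a random objective whose label has conditional mean $p$. Every exchange then has expected value zero for every online algorithm.

Second, give each dyadic interval its own coordinate of the action. This coordinate makes an exchange in the first half of the interval and reverses it in the second half. A static action chosen in hindsight picks the profitable sign in every coordinate. All scales use the same martingale and the same slots, so their profits add, and this produces the integral in $\Gamma$.

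Third, $K$ objectives allow $\log_2K$ independent repetitions, one for each bit of the label.

## 6 Steady input model

### 6.1 Algorithm

We first treat the case $h_*\le T/\log_2K$. Translate $\mathcal X$ so that it contains $0$. Let $h$ and $H$ be the largest powers of two not exceeding $h_*$ and $H_*$.

The dyadic intervals of length $h$ are called *blocks*. We write $\bar t=h\lceil t/h\rceil$ for the last slot of the block containing $t$. Let $\mathcal I$ be the family of dyadic intervals of lengths $2h,4h,\dots,H$ that meet $[T]$. For a dyadic interval $I$, let $\mathrm{end}(I)$ be its last slot, $I^-$ its left half, and $\mathrm{mid}(I)=\mathrm{end}(I^-)$.

For $s\in\{h,2h,\dots,H/2\}$ and $I\in\mathcal I$, set
$$c_s=\frac{b(s)}{\sqrt{\ln K}},\qquad c_I=c_{|I|/2},\qquad\kappa=\frac1{h\sqrt{\ln K}},\qquad M=2\kappa h^2+\sum_sc_s.$$
Write $L_t=\sum_{i\le t}\ell_i$ and $\mathrm{softmax}(y)_k=e^{y_k}/\sum_je^{y_j}$. Logarithms of vectors are taken coordinatewise.

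**Algorithm 1 (Multiscale *Hedge*+OGD).** Start at $x_1=0$. For $t=1,\dots,T$:

1. Play $x_t$, and observe $\ell_t$ and $J_t$.
2. Set $t_0=h\lfloor t/h\rfloor$, $\ \mathcal I_t=\{I\in\mathcal I:\mathrm{mid}(I)<t<\mathrm{end}(I)\}$ and $M_t=M-\sum_{I\in\mathcal I_t}c_I$. If $t>t_0$, define
$$G_t(\theta)=\sum_{i\le t_0}J_i^\top(\theta_i-\theta_{\bar i})+\sum_{t_0<i<t}J_i^\top(\theta_i-\theta).$$
3. **Weights:** let $\theta_t\in\Delta_K$ be the solution of
$$\theta=\mathrm{softmax}\Big(\frac1{M_t}\Big[L_{t_0}+\sum_{t_0<i\le t}J_i\big(x_i-\kappa G_t(\theta)\big)-\sum_{I\in\mathcal I_t}c_I\ln\theta_{\mathrm{mid}(I)}\Big]\Big).\tag{4}$$
4. **OGD:** $x_{t+1}=\mathrm{Proj}_{\mathcal X}\big(x_t-J_t^\top\theta_t/\sqrt T\big)$.

The right side of (4) is a $\frac12$-contraction in $\theta$ (Appendix C), so the solution is unique and iteration converges to it geometrically.

There are two changes from *Hedge*. Within the current block, the weights respond to the linearized excess loss over the point $\kappa G_t$, which stands in for $x^\star$. The weights are also pushed away from their own earlier values, with at most one checkpoint per time scale.

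In the remaining case $h_*>T/\log_2K$, we use **blocked OGD**. It holds the action fixed in each block $B$ and runs OGD on the functions $\max_k\sum_{t\in B\cap[T]}f_t^k$. This applies the surrogate of [1, Remark 1] to blocks.

### 6.2 Guarantee

**Theorem 4.** Under Assumptions 1–3, the algorithm of Section 6.1 has regret $O(\sqrt T+\Gamma)$ on every $w$-steady input, in every dimension.

*Proof.* Fix any $x\in\mathcal X$ and $\mu\in\mathbb R^K$, and define
$$Y(I)=\sum_{t\in I\cap[T]}\big(\lambda_t(x)-\mu\big).$$

Consider Algorithm 1 first. Put $r_t=\ell_t-J_tx_t$. By convexity, $r_t+J_tx\le\lambda_t(x)$ in each coordinate. We decompose
$$C_{\mathcal A}-T\max_k\mu_k=R_1+R_2+R_3,$$
where
$$R_1=C_{\mathcal A}-\sum_t\theta_t^\top\ell_t,\qquad R_2=\sum_t\theta_t^\top J_t(x_t-x),\qquad R_3=\sum_t\theta_t^\top(r_t+J_tx)-T\max_k\mu_k.$$

For an infinite sequence $\vartheta=(\vartheta_1,\vartheta_2,\dots)$ in $\Delta_K$, let
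$$\Psi(\vartheta)=\sum_{t\le T}(\vartheta_t-\vartheta_{\bar t})^\top r_t+\frac\kappa2\Big\|\sum_{t\le T}J_t^\top(\vartheta_t-\vartheta_{\bar t})\Big\|^2+\sum_{I\in\mathcal I}c_I\,\mathrm{KL}\big(\vartheta_{\mathrm{end}(I)}\,\|\,\vartheta_{\mathrm{mid}(I)}\big).\tag{5}$$
Let $e$ be a vertex of $\Delta_K$ with $e^\top L_T=C_{\mathcal A}$, and put $\Psi^\star=\Psi(\theta_1,\dots,\theta_T,e,e,\dots)$.

**Lemma 5.** $R_1\le M\ln K-\Psi^\star$.

**Lemma 6.** $R_2\le\sqrt T$.

**Lemma 7.** With the last sum taken over dyadic intervals,
$$R_3\le\Psi^\star+\frac1{2\kappa}+\sum_{I\in\mathcal I}\frac{\|Y(I^-)\|_\infty^2}{2c_I}+\sum_{|I|=H}\|Y(I)\|_\infty.$$

Lemmas 5 and 7 are proved in Appendices C and D. Lemma 6 is the OGD guarantee [10]: on a set of diameter at most $1$, for any $n$ gradients of norm at most $G$, step size $1/(G\sqrt n)$ gives linearized regret at most $G\sqrt n$. This holds for every gradient sequence, so $\theta_t$ is allowed to depend on $J_t$.

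When we add the three bounds, $\Psi^\star$ cancels:
$$C_{\mathcal A}-T\max_k\mu_k\le\sqrt T+M\ln K+\frac1{2\kappa}+\sum_{I\in\mathcal I}\frac{\|Y(I^-)\|_\infty^2}{2c_I}+\sum_{|I|=H}\|Y(I)\|_\infty.\tag{6}$$

Now take $x=x^\star$ and $\mu=\bar\lambda$. Then $T\max_k\mu_k=C_{\mathsf{OPT}}$ and $\|Y(I)\|_\infty\le w(|I|)$. For $s\le T$, at most $2T/s$ dyadic intervals of length $s$ meet $[T]$. The right side of (6) is therefore at most
$$\sqrt T+\sqrt{\ln K}\Big(\frac52h+\frac32\sum_{s\in\{h,2h,\dots,H/2\}}b(s)\Big)+2\sqrt{T/H}\;b(H).$$
Since $T/H=\Theta(\log K)$, this is $O(\sqrt T+\Gamma)$ by (2).

For blocked OGD, there are at most $2T/h$ surrogate functions. Each is $h$-Lipschitz, and the feedback determines a subgradient at the action played. A maximum of sums is at most the sum of the maxima, so
$$C_{\mathcal A}\le\sum_B\max_k\sum_{t\in B\cap[T]}f_t^k(x^\star)+\sqrt{2Th}\le C_{\mathsf{OPT}}+\frac{2T}hw(h)+\sqrt{2Th}.$$
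Here $H_*=h_*$, so the last two terms are $O(\Gamma)$ by (2). ∎

**Remark 2.** In [1], independence makes the third term of the decomposition nonpositive in expectation. Without independence that term can be large, which is what Theorem 2 exploits. Algorithm 1 pays for it out of the first term.

## 7 Extension to Dependent Stochastic Input

Inequality (6) holds on every sample path and involves only first and second powers of $Y$. It therefore applies to random input with arbitrary dependence.

Let $K=2$, and let $\mu(x)$ be the mean loss vector (the stationary mean for Markov input). Let $x^\circ$ minimize $\max_k\mu_k(x)$. As in [1], the expected regret is measured against $\bar C_{\mathsf{OPT}}=T\max_k\mu_k(x^\circ)$.

**Theorem 8.** Let $1\le\tau\le T/2$. Suppose that for $k=1,2$ and every interval $I\subseteq[T]$,
$$\mathbb E\Big\{\Big(\sum_{t\in I}\big(f_t^k(x^\circ)-\mu_k(x^\circ)\big)\Big)^2\Big\}\le\tau|I|.$$
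Then Algorithm 1 with $w(s)=\min\{s,\sqrt{2\tau s}\}$ satisfies
$$\mathbb E\{C_{\mathcal A}\}-\bar C_{\mathsf{OPT}}=O\big(\sqrt{\tau T}\,\log(2T/\tau)\big).$$

*Proof.* Take expectations in (6) with $x=x^\circ$ and $\mu=\mu(x^\circ)$. We have $\mathbb E\|Y(I)\|_\infty^2\le w(|I|)^2$, so the calculation after (6) applies. Here $h_*=\sqrt{2\tau T}$ and $H_*=T$, which give $\Gamma=\sqrt{\tau T/2}\,\ln(2T/\tau)$. ∎

Identically distributed, pairwise independent input satisfies the hypothesis with $\tau=1$.

The Markov model of [1] assumes $\|\nu P^j-\pi\|_{\rm TV}\le Ce^{-j/\tau_{\rm mix}}$ for every initial law $\nu$. Conditioning on the state in slot $t$ shows that the centered losses $y_t$ obey $|\mathbb E\{y_ty_{t+j}\}|\le Ce^{-j/\tau_{\rm mix}}$. The hypothesis thus holds with $\tau=1+2C\tau_{\rm mix}$, and Theorem 8 improves the bound $O(T^{2/3}\tau_{\rm mix}^{1/3})$ of [1].

**Remark 3.** Only the logarithm could be removed from these bounds. Let $S_t$ be a uniform sign that is redrawn with probability $1/\tau$ in each slot, and let $\lambda_t\equiv(S_t,-S_t)/2$. Then $\bar C_{\mathsf{OPT}}=0$ and $C_{\mathcal A}=|\sum_tS_t|/2$. Condition on the redraw times, which cut $[T]$ into $n$ pieces. The Khintchine and Cauchy–Schwarz inequalities give expected cost $\Omega(T/\sqrt n)$. Since $\mathbb En\le1+T/\tau$, Jensen's inequality gives $\Omega(\sqrt{\tau T})$.

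## 8 Conclusions

The fluctuations of one optimal action determine the dimension-free minimax regret of *min-max* OCO, up to absolute constants. Each time scale between $h_*$ and $H_*$ contributes separately. For the profile $\sqrt s$ the contributions are equal, and a logarithmic factor is unavoidable.

Three questions remain open. Our lower bound uses a dimension that can grow with $T$, and we do not determine the rate in fixed dimension. Our algorithm needs to know $w$. Finally, we do not know whether the logarithm is necessary for pairwise independent input.

## Appendix A Proof of Theorem 2

Let $x_1$ be the initial action. Choose $z\in\mathcal X$ with $|x_1-z|=\frac12$, and put $v(x)=(x-z)/(x_1-z)$. Given numbers $D_t,o_t\in[-\frac1{32},\frac1{32}]$, let $\zeta_t=\sum_{i\le t}\eta_iD_i$ and
$$f_t^k(x)=(k-p_t)(D_t-o_t)\,v(x)+ko_t,\qquad k=\pm1.$$
The pseudocode of [1] weights the gradients of slot $t$ by the *Hedge* weights after that slot. For this convention, take $p_t=\tanh\zeta_t$. If the weights before the slot are used instead, take $p_t=\tanh\zeta_{t-1}$.

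These losses are $\frac14$-Lipschitz and bounded by $\frac12$. They satisfy
$$f_t^k(z)=ko_t,\qquad f_t^k(x_1)=kD_t-p_t(D_t-o_t).$$
As long as the action is $x_1$, the two *Hedge* weights after slot $t$ differ by $\tanh\zeta_t$. The weighted gradient is then zero. By induction, the action remains $x_1$ while these losses are used.

Put $n=\lfloor T/4\rfloor$ and $\eta=\eta_n$. In both cases below, unspecified $D_t$ and $o_t$ are zero, and we finish the input by Lemma 1 with $T_0=2n$.

**Case 1: $\eta\le T^{-2/3}$.** Take $D_t=\frac1{32}$ in the $\lfloor T^{2/3}\rfloor$ slots after slot $n$. Then $p_t\le\frac1{32}$. The objective $k=1$ accumulates $\sum_t(1-p_t)D_t=\Omega(T^{2/3})$.

**Case 2: $\eta>T^{-2/3}$.** Let $m=\lceil100/\min\{\eta,1\}\rceil$ and $n'=4m\lfloor n/(4m)\rfloor$. For large $T$ we have $n'\ge n/2$.

In slots $1,\dots,n'$, let $\zeta_t$ repeat the cycle $0\to1\to-1\to0$ in steps of size $1/m$. This requires $|D_t|=1/(m\eta_t)\le\frac1{100}$, which is allowed. In these slots set $o_t=p_t/(32\sqrt m)$. The $o_t$ sum to zero over each period, so
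$$\Big|\sum_{t\in I}o_t\Big|\le\frac{\min\{|I|,4m\}}{32\sqrt m}\le\sqrt{|I|}$$
for every interval $I$. Thus Lemma 1 applies.

Over these slots, the average of the algorithm's two totals is $\sum_tp_to_t-\sum_tp_tD_t$. In at least half of them, $p_t^2\ge\tanh^2(\frac12)>\frac15$. Hence $\sum_tp_to_t\ge n'/(320\sqrt m)$.

For the other sum, put $\Phi_t=\ln\cosh\zeta_t\ge0$. Since $\ln\cosh$ is convex and $\tanh$ is $1$-Lipschitz, both choices of $p_t$ satisfy
$$p_t(\zeta_t-\zeta_{t-1})\le\Phi_t-\Phi_{t-1}+m^{-2}.$$
We have $\Phi_0=\Phi_{n'}=0$, and $1/\eta_t$ is nondecreasing. Summation by parts gives $\sum_t(\Phi_t-\Phi_{t-1})/\eta_t\le0$. Therefore
$$\sum_tp_tD_t\le\frac{n'}{m^2\eta}\le\frac{n'}{1000\sqrt m}.$$
The regret is at least $n'/(500\sqrt m)=\Omega\big(T\sqrt{\min\{\eta,1\}}\big)$. This is $\Omega(T^{2/3})$, and it is $\Omega(T^{3/4})$ when $\eta=\Theta(T^{-1/2})$. ∎

## Appendix B Proof of Theorem 3

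Let $\mathcal X$ be a Euclidean ball of radius $\frac12$ centered at $0$. We construct random inputs that are independent of the algorithm and are $w$-steady in every realization. A lower bound on the expected regret then holds for some fixed realization.

**Step 0 (the term $\sqrt T$).** In dimension $T$, let $z$ have independent uniform coordinates $z(t)=\pm1/(2\sqrt T)$. Set $f_t^k(x)=\frac12|x(t)-z(t)|$ for all $k$. The losses are nonnegative and vanish at $z$, so the input is steady for every profile. Each slot costs any algorithm at least $1/(4\sqrt T)$ in expectation. Hence $R(T,K,w)\ge\sqrt T/4$.

It remains to prove the bound $\Omega(\Gamma)$. We may take $T\ge8$, since $\Gamma=O(T)$.

**Step 1 (scales).** Let $h$ and $H$ now be the largest powers of two not exceeding $\max\{2,h_*/4\}$ and $\max\{2,H_*/4\}$. Then
$$h_*/8<h\le2h_*,\qquad H_*/8<H\le2H_*,\qquad 2\le h\le H\le T/4.$$
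Put $S=\{h,2h,4h,\dots,H\}$. The input will have $N$ stages of $2H$ slots each, where
$$N=\min\big\{\lfloor\log_2K\rfloor,\lfloor T/(4H)\rfloor\big\}\ge\frac T{16H_*}.$$
Label $2^N$ of the objectives by $k\in\{\pm1\}^N$. Any remaining objectives are copies of these.

Let $\hat w$ interpolate $w$ linearly at the points of $\{0\}\cup S$, and be constant after $H$. It is concave, nondecreasing and at most $w$. If $\delta_s\ge0$ is the drop in its slope at $s$, then
$$\hat w(u)=\sum_{s\in S}\delta_s\min\{u,s\},\qquad\sum_{s\in S}\delta_s=\frac{w(h)}h\le1.$$
Since $\sum_{j\in\mathbb Z}2^{-|j|/2}<6$,
$$\sum_{u\in S}\frac{w(u)}{\sqrt u}=\sum_{s\in S}\delta_s\sum_{u\in S}\frac{\min\{u,s\}}{\sqrt u}\le6\sum_{s\in S}\delta_s\sqrt s.\tag{7}$$

Put $\beta_s=\delta_s\sqrt{T/s}$. Then $\sum_s\beta_s\le w(h)\sqrt T/h^{3/2}$. The right side is at most $1$ if $h\ge h_*$, and at most $(h_*/h)^{3/2}<25$ otherwise. Define
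$$\alpha_s=\frac{\sqrt{\beta_s}}{40},\qquad\rho_s=\frac1{10}\sqrt{\frac{\beta_ss}T},\qquad\text{so that}\qquad\alpha_s\rho_s=\frac{\delta_s}{400}.$$

**Step 2 (the losses).** We describe stage $i$, numbering its slots $1,\dots,2H$. Different stages use independent randomness and disjoint coordinates.

Introduce a coordinate vector $\mathbf e_I$ for each dyadic interval $I\subseteq[H]$ with $|I|\in S$. Sums over $I$ in this appendix range over these intervals. Over all stages there are at most $2NH/h=O(T/h_*)$ coordinates.

Let $\chi_I$ be the Haar function of $I$: it equals $1$ on the left half of $I$, $-1$ on the right half, and $0$ elsewhere. Set
$$g_t=\sum_I\alpha_{|I|}\,\chi_I(t)\,\mathbf e_I.$$
Each slot lies in at most one interval of each length, so $\|g_t\|^2\le\sum_s\alpha_s^2\le\frac1{64}$.

Let $\xi_1,\xi_2,\dots$ be independent uniform signs, and let $\gamma=1/(4\sqrt H)$. For $t\le H$, put $\tilde p_t=\gamma\sum_{j<t}\xi_j$. Let $p_t$ be this walk stopped when its absolute value is first at least $\frac34$, and let $p_t=p_H$ for $t>H$. Then $(p_t)$ is a martingale with $|p_t|\le1$.

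Write $I^+=I+|I|$ for the interval of the same length that follows $I$. It lies within the stage. Define
$$Z_I=\sum_t\chi_I(t)\,p_t,\qquad o_t=\sum_{I:\,t\in I^+}\frac{\delta_{|I|}}{400}\cdot\frac{|Z_I|}{|I|},$$
and let the losses be
$$f_t^k(x)=(k_i-p_t)\langle g_t,x\rangle+o_t.$$
They are affine and $\frac14$-Lipschitz. Since $|Z_I|\le|I|$, they are bounded by $\frac18+\frac1{400}$ on $\mathcal X$. The losses in slot $t$ depend only on $\xi_1,\dots,\xi_{t-1}$.

**Step 3 (a steady action with cost zero).** In every stage, give $z$ the coordinates $z_I=\rho_{|I|}\,\mathrm{sign}(Z_I)$. Then
$$\|z\|^2\le N\sum_{s\in S}\frac Hs\rho_s^2=\frac{NH}{100\,T}\sum_s\beta_s\le\frac1{16},$$
so $z\in\mathcal X$. Its loss is $f_t^k(z)=\sum_Iu_I^k(t)$, where, with $s=|I|$,
$$u_I^k(t)=\frac{\delta_s}{400}\Big[\mathrm{sign}(Z_I)(k_i-p_t)\chi_I(t)+\frac{|Z_I|}s\mathbf 1\{t\in I^+\}\Big].$$
The function $u_I^k$ is supported on the $2s$ consecutive slots $I\cup I^+$, and $|u_I^k|\le\delta_s/200$. It sums to zero, because $\sum_t\chi_I(t)=0$ and $\sum_t\chi_I(t)p_t=Z_I$. So $z$ has total loss zero on every objective.

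Now let $Q$ be any interval of slots, possibly spanning several stages. A function $u_I^k$ can have nonzero sum over $Q$ only if $I\cup I^+$ contains the first or the last slot of $Q$. For each length $s$, there are at most four such $I$ over all stages. Therefore
$$\Big|\sum_{t\in Q}f_t^k(z)\Big|\le\sum_{s\in S}\frac{4\delta_s}{200}\min\{|Q|,2s\}\le\hat w(|Q|)\le w(|Q|).$$
Finish the input by Lemma 1 with $T_0=2NH$. It is then $w$-steady, and $C_{\mathsf{OPT}}=0$.

**Step 4 (the cost of an online algorithm).** For the analysis only, draw a label $\sigma\in\{\pm1\}^N$. Given all the walks and the algorithm's randomness, let $\sigma_i$ have mean equal to the value $p_H$ of stage $i$.

Consider slot $t$ of stage $i$. Condition on the algorithm's randomness, the earlier stages, and $\xi_1,\dots,\xi_{t-1}$. This fixes $p_t$ and $x_t$, even if the algorithm sees the losses of slot $t$ in advance. By the martingale property, the conditional mean of $\sigma_i$ is $p_t$. Hence
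$$\mathbb E\{(\sigma_i-p_t)\langle g_t,x_t\rangle\}=0.$$
The cost $C_{\mathcal A}$ is at least the algorithm's total on objective $\sigma$ over the $N$ stages. Only the terms $o_t$ contribute to the expectation of that total, so
$$\mathbb E\{C_{\mathcal A}\}\ge N\sum_I\frac{\delta_{|I|}}{400}\,\mathbb E|Z_I|.\tag{8}$$

**Step 5 (the size of $Z_I$).** Let $I=\{a+1,\dots,a+s\}$, and define $\tilde Z_I$ like $Z_I$ but with the unstopped walk. Then
$$\tilde Z_I=-\gamma\sum_{j=1}^{s-1}\min\{j,s-j\}\,\xi_{a+j},\qquad V:=\mathbb E\tilde Z_I^2=\gamma^2\,\frac{s(s^2+2)}{12}.$$
As a weighted sum of independent signs, $\tilde Z_I$ has $\mathbb E\tilde Z_I^4\le3V^2$. Hölder's inequality then gives $\mathbb E|\tilde Z_I|\ge\sqrt{V/3}$.

By Kolmogorov's maximal inequality, the walk is stopped with probability at most $H\gamma^2/(\frac34)^2=\frac19$. If it is not stopped, then $Z_I=\tilde Z_I$. By Cauchy–Schwarz,
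$$\mathbb E|Z_I|\ge\sqrt{V/3}-\sqrt{V/9}\ge\frac{\sqrt V}5\ge\frac{s^{3/2}}{70\sqrt H}.$$

Each stage has $H/s$ intervals of length $s$. Substituting in (8) and using (7),
$$\mathbb E\{C_{\mathcal A}\}\ge\frac{N\sqrt H}{28000}\sum_{s\in S}\delta_s\sqrt s\ge\frac{N\sqrt H}{168000}\sum_{u\in S}\frac{w(u)}{\sqrt u}.$$
Since $N=\Omega(T/H)$, this is $\Omega\big(\sqrt{T/H}\sum_{u\in S}b(u)\big)$, which is $\Omega(\Gamma)$ by (2). ∎

## Appendix C Proof of Lemma 5

The proof is a be-the-leader induction [9], applied to an objective that includes $\Psi$.

**Step 1 (the weights exist).** The family $\mathcal I_t$ contains at most one interval of each length, so $M_t\ge2\kappa h^2$. A sum of at most $h$ of the matrices $J_i$ has rows of norm at most $h$. Hence changing $\theta$ by $y$ changes the argument of the softmax in (4) by at most $\kappa h^2\|y\|_1/M_t\le\frac12\|y\|_1$ in $\ell_\infty$.

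The softmax is $1$-Lipschitz from $\ell_\infty$ to $\ell_1$. So (4) has a unique solution, and all its coordinates are positive.

**Step 2 (a concave objective).** For $0\le t\le T$ and $\theta\in\Delta_K$, define
$$F_t(\theta)=\theta^\top L_t-M\,\mathrm{KL}(\theta\,\|\,\mathbf 1/K)+\Psi(\theta_1,\dots,\theta_t,\theta,\theta,\dots),$$
where $\theta_1,\dots,\theta_t$ are held fixed. We claim that $\theta_t$ maximizes $F_t$ for every $t\ge1$.

In (5), the terms of slots after $t$ vanish, and so do the terms with $\mathrm{mid}(I)>t$. The terms of slots up to $t_0$, and those with $\mathrm{end}(I)\le t$, do not depend on $\theta$. Put
$$V_t=\sum_{t_0<i\le t}J_i,\qquad\mathcal I'_t=\{I\in\mathcal I:\mathrm{mid}(I)\le t<\mathrm{end}(I)\},$$
$$q(\theta)=\sum_{i\le t_0}J_i^\top(\theta_i-\theta_{\bar i})+\sum_{t_0<i\le t}J_i^\top(\theta_i-\theta).$$
Using $\ell_i-r_i=J_ix_i$, we find that, up to an additive constant,
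$$F_t(\theta)=\theta^\top\Big(L_{t_0}+\sum_{t_0<i\le t}J_ix_i\Big)+\frac\kappa2\|q(\theta)\|^2-M\sum_k\theta(k)\ln\theta(k)+\sum_{I\in\mathcal I'_t}c_I\,\mathrm{KL}(\theta\,\|\,\theta_{\mathrm{mid}(I)}).$$

The family $\mathcal I'_t$ also contains at most one interval of each length. Moreover, $\sum_ky(k)^2/\theta(k)\ge\|y\|_1^2$ by Cauchy–Schwarz. So at a point of the relative interior of $\Delta_K$, the second derivative of $F_t$ in direction $y$ is
$$\kappa\|V_t^\top y\|^2-\Big(M-\sum_{I\in\mathcal I'_t}c_I\Big)\sum_k\frac{y(k)^2}{\theta(k)}\le(\kappa h^2-2\kappa h^2)\|y\|_1^2\le0.$$
As $F_t$ is continuous, it is concave on $\Delta_K$.

**Step 3 (stationarity).** Up to a multiple of $\mathbf 1$, the gradient of $F_t$ at $\theta_t$ is
$$L_{t_0}+\sum_{t_0<i\le t}J_i\big(x_i-\kappa q(\theta_t)\big)-M\ln\theta_t+\sum_{I\in\mathcal I'_t}c_I\big(\ln\theta_t-\ln\theta_{\mathrm{mid}(I)}\big).$$
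Any term with $\mathrm{mid}(I)=t$ is zero, so $\mathcal I'_t$ may be replaced by $\mathcal I_t$. If $t>t_0$, then $q(\theta_t)=G_t(\theta_t)$; if $t=t_0$, the first sum is empty. Equation (4) now says that this gradient is a multiple of $\mathbf 1$. By concavity, the claim follows.

**Step 4 (induction).** The values $F_t(\theta_t)$ and $F_{t-1}(\theta_t)$ evaluate $\Psi$ on the same sequence. Therefore
$$\max F_t=F_t(\theta_t)=F_{t-1}(\theta_t)+\theta_t^\top\ell_t\le\max F_{t-1}+\theta_t^\top\ell_t.$$
The function $\Psi$ vanishes on constant sequences, so $\max F_0=0$. It follows that
$$C_{\mathcal A}-M\ln K+\Psi^\star=F_T(e)\le\sum_t\theta_t^\top\ell_t.\qquad∎$$

## Appendix D Proof of Lemma 7

Let $\vartheta=(\theta_1,\dots,\theta_T,e,e,\dots)$. We first replace each weight by the weight at the end of its block:
$$\sum_{t\le T}\theta_t^\top(r_t+J_tx)=\sum_{t\le T}(\vartheta_t-\vartheta_{\bar t})^\top r_t+\Big\langle\sum_{t\le T}J_t^\top(\vartheta_t-\vartheta_{\bar t}),\,x\Big\rangle+\sum_{t\le T}\vartheta_{\bar t}^\top(r_t+J_tx).$$
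Since $\|x\|\le1$, we have $\langle q,x\rangle\le\frac\kappa2\|q\|^2+\frac1{2\kappa}$ for every vector $q$. So the first two terms on the right are at most $1/(2\kappa)$ plus the first two terms of (5).

For the third term, use $r_t+J_tx\le\lambda_t(x)$ and $\vartheta_{\bar t}\in\Delta_K$:
$$\sum_{t\le T}\vartheta_{\bar t}^\top(r_t+J_tx)\le T\max_k\mu_k+\sum_{|I|=h}\vartheta_{\mathrm{end}(I)}^\top Y(I).$$

We now merge intervals in pairs, as in the dyadic chaining proof of the Rademacher–Menshov inequality. For every $I\in\mathcal I$,
$$\vartheta_{\mathrm{mid}(I)}^\top Y(I^-)+\vartheta_{\mathrm{end}(I)}^\top Y(I\setminus I^-)=\vartheta_{\mathrm{end}(I)}^\top Y(I)+\big(\vartheta_{\mathrm{mid}(I)}-\vartheta_{\mathrm{end}(I)}\big)^\top Y(I^-).$$
Applying this at the lengths $2h,4h,\dots,H$ gives
$$\sum_{|I|=h}\vartheta_{\mathrm{end}(I)}^\top Y(I)=\sum_{|I|=H}\vartheta_{\mathrm{end}(I)}^\top Y(I)+\sum_{I\in\mathcal I}\big(\vartheta_{\mathrm{mid}(I)}-\vartheta_{\mathrm{end}(I)}\big)^\top Y(I^-).$$
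Each term of the first sum on the right is at most $\|Y(I)\|_\infty$. By the inequalities of Hölder, Young and Pinsker, each term of the second sum is at most
$$c_I\,\mathrm{KL}\big(\vartheta_{\mathrm{end}(I)}\,\|\,\vartheta_{\mathrm{mid}(I)}\big)+\frac{\|Y(I^-)\|_\infty^2}{2c_I}.$$
The divergence terms add up to the third term of (5). Collecting these bounds proves the lemma. ∎
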